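# Global approximate boundary controllability of the planar steady Navier-Stokes equations with mixed boundary conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the steady Navier-Stokes equations in a bounded Lipschitz domain of the plane, with prescribed inflow, no-slip walls, a homogeneous Neumann ("do-nothing") outlet, and a Dirichlet control on an arbitrarily short smooth arc of the boundary. For every viscosity and every inflow we prove that *(i)* there is a smooth control for which the state problem has a solution, and *(ii)* this control can bring the outflow profile and the stress on the uncontrolled Dirichlet boundary arbitrarily close to any given targets at the same time, with the flow rate through each outlet prescribed exactly. Both facts follow from a nonlinear Runge theorem, which also approximates local solutions on sets with connected complement. The proof moves the support of a distributed force out of the domain by means of very large potential flows. As an application, we obtain optimal controls for velocity tracking at any Reynolds number, under an arbitrary positive bound on the backflow. The controls may be very large, and neither uniqueness nor stability of the states is asserted.

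## 1 Introduction

Boundary control of viscous flows aims at producing a desired behaviour in one part of a domain by acting on another. In haemodynamics, for instance, one would like a bypass to restore a regular flow and a physiological wall stress downstream of a stenosis. Two questions come before any optimization: whether some control produces a steady state at all, and which steady states can be produced. In this paper we address both, in two dimensions and at every Reynolds number.

Our starting point is the work of Manzoni, Quarteroni and Salsa [14]. They consider the steady Navier-Stokes system with a given inflow, a do-nothing outlet and a velocity control on a boundary portion $\Gamma_c$, and they treat the boundary stress as a Lagrange multiplier. Their existence results and optimality conditions require the inflow and the control to be small. The obstacle is that kinetic energy can enter through the outlet, so that no a priori estimate is available. For a large inflow it is not even clear that the control problem has a feasible point.

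We show that it always has one. More precisely, a control on an arbitrarily short arc can make both Cauchy data, velocity and stress, arbitrarily close to given targets on the rest of the boundary, while the boundary conditions hold exactly. It can also reproduce approximately a given local solution on a set with connected complement. For example, whatever the inflow, the flow in a terminal straight tract can be made as close as we wish to a Poiseuille flow of any strength.

Let us place these results among earlier ones. The difficulty with the do-nothing condition is discussed in [7], and examples of multiple solutions are given in [11]. Large data can be handled if the outflow condition is changed [1] or replaced by a variational inequality [10]. Optimal Dirichlet control is analyzed in [6] for the pure Dirichlet problem, in [5, 14] for mixed conditions and small data, and in [16] for a modified outflow condition. In [19], for the unsteady problem, a stronger tracking norm supplies the missing estimate.

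For linear elliptic equations, Runge approximation follows by duality from unique continuation [12, 13]; see [4, 8] for the Stokes system. Applied to the linearized Navier-Stokes equations, this argument gives only local information, because the controls grow as the accuracy increases. For the unsteady equations, global controllability was proved by Coron [2] under Navier slip conditions, and recently with no-slip walls; see [9]. The controls there depend on time and do not provide steady states. To our knowledge, no global controllability theorem for the steady problem has been published.

The closest work in method is the Runge theorem for the $p$-Laplacian of Pellegrino and Teixeira [17]. They extend solutions across spheres by means of a rapidly growing solution and a weighted energy estimate, and iterate along chains of balls, as in Runge's classical pole pushing. Our proof has the same architecture. Their argument rests on convex minimization, which is not available here. We use instead the transport of vorticity by a large potential flow, an idea that belongs to Coron's return method [2]. The specific observation of this paper is that the potential flow $\nabla(r^{-N}\cos N\vartheta)$, which is negligible outside the unit disc, can carry prescribed vorticity from a small concentric disc to the unit circle. The maximum principle for the vorticity is essential, and we do not obtain the three-dimensional case.

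The paper is organized as follows. In Section 2 we formulate the problem and state the main theorem. In Section 3 we solve the state problem with a force supported in finitely many discs. Section 4 contains the estimate for the vorticity equation, which is used in Section 5 to shrink the support of the force. The main theorem is proved in Section 6 and applied to optimal control in Section 7.

## 2 Problem formulation

Let $\Omega\subset\mathbb R^2$ be a bounded connected Lipschitz domain, possibly multiply connected. Up to finitely many points, $\partial\Omega$ is the disjoint union of relatively open sets $\Gamma_{in},\Gamma_w,\Gamma_c,\Gamma_{out}$, each with finitely many components. We assume that $\Gamma_c$ is a nonempty $C^\infty$ arc. The other three sets may be empty. We put $\Gamma_D=\partial\Omega\setminus\Gamma_{out}$.

Given $\nu>0$ and $\mathbf v_{in}\in H^{1/2}_{00}(\Gamma_{in})^2$, the state problem is

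$$
\begin{cases}
-\nu\Delta\mathbf v+(\mathbf v\cdot\nabla)\mathbf v+\nabla p=\mathbf 0,\quad \operatorname{div}\mathbf v=0&\text{in }\Omega,\\
\mathbf v=\mathbf v_{in}&\text{on }\Gamma_{in},\\
\mathbf v=\mathbf 0&\text{on }\Gamma_w,\\
\mathbf v=\mathbf u&\text{on }\Gamma_c,\\
p\mathbf n-\nu\,\partial_{\mathbf n}\mathbf v=\mathbf 0&\text{on }\Gamma_{out}.
\end{cases}\tag{2.1}
$$

We use the spaces

$$
Y=H^1(\Omega)^2,\qquad Y_c=\{\boldsymbol\varphi\in Y:\boldsymbol\varphi=\mathbf 0\text{ on }\Gamma_c\},\qquad X=\{\boldsymbol\varphi\in Y:\boldsymbol\varphi=\mathbf 0\text{ on }\Gamma_D\},
$$

and we identify $\mathcal T^*=H^{-1/2}(\partial\Omega)^2$ with the functionals in $Y^*$ that vanish on $H^1_0(\Omega)^2$. Define $\mathcal N:Y\times L^2(\Omega)\to Y^*$ by

$$
\langle\mathcal N(\mathbf v,p),\boldsymbol\varphi\rangle=\int_\Omega\big(\nu\nabla\mathbf v:\nabla\boldsymbol\varphi+(\mathbf v\cdot\nabla)\mathbf v\cdot\boldsymbol\varphi-p\operatorname{div}\boldsymbol\varphi\big)\,dx .
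$$

A *flow* is a triple $(\mathbf v,p,\mathbf t)\in Y\times L^2(\Omega)\times\mathcal T^*$ such that

$$
\mathcal N(\mathbf v,p)+\mathbf t=0\ \text{ in }Y^*,\qquad\operatorname{div}\mathbf v=0 .
$$

As in [14], the multiplier $\mathbf t$ is the boundary stress $p\mathbf n-\nu\partial_{\mathbf n}\mathbf v$. We say that $\mathbf t=\mathbf s$ on $\Gamma_{out}$ if $\mathbf t-\mathbf s$ vanishes on $X$. A weak solution of (2.1) is a flow with the given Dirichlet data and with $\mathbf t=\mathbf 0$ on $\Gamma_{out}$.

The norm of $Y_c^*$ measures the stress on $\partial\Omega\setminus\Gamma_c$. For a measurable set $K$ we write $\|\mathbf v\|_{H^1(K)}^2=\int_K(|\mathbf v|^2+|\nabla\mathbf v|^2)$.

**Theorem 2.1.** *Let $\nu>0$. Let $K$ be a relatively closed, possibly empty, subset of $\Omega$ such that $\Omega\setminus K$ is connected and $\Gamma_c\not\subset\overline K$. Let $(\mathbf z,q,\mathbf s)\in Y\times L^2(\Omega)\times\mathcal T^*$, with $\operatorname{div}\mathbf z=0$ and $\mathbf z|_{\Gamma_c}\in C_c^\infty(\Gamma_c)^2$. Assume that, for some open set $U$ with $K\subset U\subset\Omega$,*

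$$
\langle\mathcal N(\mathbf z,q)+\mathbf s,\boldsymbol\varphi\rangle=0\quad\text{for all }\boldsymbol\varphi\in Y\text{ vanishing a.e. outside }U.\tag{2.2}
$$

*Then, for any $\boldsymbol\ell_1,\dots,\boldsymbol\ell_k\in L^2(\Gamma_{out})^2$ and any $\varepsilon>0$, there is a flow $(\mathbf v,p,\mathbf t)$ such that:*

*(i) $\mathbf v=\mathbf z$ on $\Gamma_D\setminus\Gamma_c$, $\mathbf t=\mathbf s$ on $\Gamma_{out}$, and $\mathbf u=\mathbf v|_{\Gamma_c}\in C_c^\infty(\Gamma_c)^2$;*

*(ii) $\int_{\Gamma_{out}}(\mathbf v-\mathbf z)\cdot\boldsymbol\ell_i=0$ for $i=1,\dots,k$;*

*(iii) $\|\mathbf v-\mathbf z\|_{H^1(K)}+\|p-q\|_{L^2(K)}+\|\mathbf v-\mathbf z\|_{H^{1/2}(\Gamma_{out})}+\|\mathbf t-\mathbf s\|_{Y_c^*}<\varepsilon$.*

When $K=U=\emptyset$, condition (2.2) is void, and the target need not satisfy any momentum equation. This gives the following result.

**Corollary 2.2.** *Let $\nu>0$, $\mathbf v_{in}\in H^{1/2}_{00}(\Gamma_{in})^2$ and $\mathbf v_{out}\in H^{1/2}_{00}(\Gamma_{out})^2$ be arbitrary, and let $\mathbf s\in\mathcal T^*$ vanish on $\Gamma_{out}$. For every $\varepsilon>0$ there is $\mathbf u\in C_c^\infty(\Gamma_c)^2$ for which (2.1) has a weak solution with*

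$$
\|\mathbf v-\mathbf v_{out}\|_{H^{1/2}(\Gamma_{out})}+\|\mathbf t-\mathbf s\|_{Y_c^*}<\varepsilon ,
$$

*and with the same flux as $\mathbf v_{out}$ through each component of $\Gamma_{out}$.*

*Proof.* Choose $\mathbf u_0\in C_c^\infty(\Gamma_c)^2$ so that the boundary datum formed by $\mathbf v_{in},\mathbf 0,\mathbf u_0,\mathbf v_{out}$ has zero total flux. Let $\mathbf z\in Y$ be a solenoidal extension of this datum. Apply Theorem 2.1 with $K=U=\emptyset$ and $q=0$, taking $\boldsymbol\ell_i=\mathbf n$ on the $i$-th component of $\Gamma_{out}$ and $\boldsymbol\ell_i=\mathbf 0$ elsewhere. $\square$

In particular, if an obstacle is bounded by a closed component of $\Gamma_w$, the force and torque on it can be brought arbitrarily close to any given values.

**Remark 2.3.** Suppose that $\Omega$ ends in a straight tract $U=(0,L)\times(-1,1)$, with horizontal sides in $\Gamma_w$ and $\Gamma_{out}=\{L\}\times(-1,1)$. Suppose also that $\Omega\setminus\overline U$ is a connected Lipschitz domain. For any $\lambda\in\mathbb R$ set, in $U$,

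$$
\mathbf z=(\lambda(1-x_2^2),0),\qquad q=2\nu\lambda(L-x_1).
$$

Extend $q$ by zero, and extend $\mathbf z$ to $\Omega\setminus\overline U$ as in the last proof. Let $\mathbf s$ be the stress of this Poiseuille flow on the horizontal sides, and zero elsewhere. Then Theorem 2.1 applies with $K=[L',L)\times(-1,1)$, for any $0<L'<L$ and any inflow.

**Remark 2.4.** The connectedness of $\Omega\setminus K$ cannot be dropped. Let $K$ be a closed annulus in a small disc of $\Omega$, and let $\mathbf z$ agree near $K$ with a point vortex at its centre. If flows $\mathbf v_n$ converged to $\mathbf z$ in $H^1(K)$, their vorticities would tend to zero uniformly on the middle circle, by interior regularity. By the maximum principle they would tend to zero inside it too. This contradicts the nonzero circulation of $\mathbf z$.

We shall use the following classical facts.

- On a bounded Lipschitz domain, the divergence has a bounded linear right inverse from mean-zero $L^2$ functions to $H^1_0$ fields, which preserves $C_c^\infty$ (Bogovskii's operator, [3, Sect. III.3]). In the plane, the same holds for the curl, by rotation.
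- Steady $H^1$ solutions satisfy the usual interior regularity estimates. They are smooth up to any smooth boundary portion near which the force and the Dirichlet datum vanish [3, Chaps. IV and IX].
- Steady solutions are real analytic where the force vanishes. Solutions of linear elliptic equations with analytic coefficients are analytic as well [15].

## 3 Analysis of the state problem with a distributed force

In Sections 3 and 5 the arc $\Gamma_c$ is simply a part of $\Gamma_D$. With the data of Theorem 2.1, let

$$
V=\Big\{\mathbf w\in X:\ \operatorname{div}\mathbf w=0,\ \int_{\Gamma_{out}}\mathbf w\cdot\boldsymbol\ell_i=0\ \ \forall i\Big\},\qquad\mathcal A=(\mathbf z+V)\times L^2(\Omega).
$$

We say that $(\mathbf v,p)\in\mathcal A$ is *driven by* $\mathbf f\in L^2(\Omega)^2$ if

$$
\mathcal N(\mathbf v,p)+\mathbf s=\mathbf f\quad\text{in }X^* .
$$

Its stress is then $\mathbf t=\mathbf f-\mathcal N(\mathbf v,p)\in\mathcal T^*$, and $\mathbf t=\mathbf s$ on $\Gamma_{out}$.

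The linearized problem may be singular. Finitely many localized forces compensate for this.

**Lemma 3.1.** *Let $O\subset\Omega$ be open and nonempty, and let $\mathcal D$ be a linear subspace of $C_c^\infty(O)^2$ that is dense in $L^2(O)^2$. Let $(\mathbf v,p)\in\mathcal A$ solve the unforced equations in an open set containing $\Omega\setminus O$. Then there are a finite-dimensional space $E\subset\mathcal D$ and a continuous map*

$$
\mathbf g\mapsto(\mathbf v_{\mathbf g},p_{\mathbf g},\mathbf k_{\mathbf g})\in\mathcal A\times E,
$$

*defined near $\mathbf 0\in X^*$ and equal to $(\mathbf v,p,\mathbf 0)$ at $\mathbf 0$, such that*

$$
\mathcal N(\mathbf v_{\mathbf g},p_{\mathbf g})=\mathcal N(\mathbf v,p)+\mathbf g+\mathbf k_{\mathbf g}\quad\text{in }X^* .
$$

*Proof.* The Stokes operator $V\times L^2(\Omega)\to X^*$ is Fredholm. This follows from the Lax-Milgram theorem, because $V$ has finite codimension among the solenoidal fields of $X$, and $\operatorname{div}X$ contains all mean-zero functions. The linearized convective terms are compact, by the compact embedding of $H^1$ into $L^4$. Hence the derivative $L=\mathcal N'(\mathbf v,p):V\times L^2(\Omega)\to X^*$ is Fredholm.

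Let $Z\subset X$ be the finite-dimensional annihilator of the range of $L$. Each $\boldsymbol\varphi\in Z$ is solenoidal and satisfies

$$
\operatorname{curl}\big(-\nu\Delta\boldsymbol\varphi-(\mathbf v\cdot\nabla)\boldsymbol\varphi+(\nabla\mathbf v)^\top\boldsymbol\varphi\big)=0\quad\text{in }\Omega .
$$

This is a fourth order elliptic equation for the local stream functions of $\boldsymbol\varphi$. Its coefficients are analytic near $\Omega\setminus O$. If $\boldsymbol\varphi=\mathbf 0$ in $O$, then $\boldsymbol\varphi$ is analytic throughout $\Omega$, and hence vanishes identically.

We can therefore choose a finite-dimensional $E\subset\mathcal D$ to which no nonzero element of $Z$ is $L^2$-orthogonal. Then $\operatorname{Ran}L+E=X^*$. The smooth map $(\mathbf v',p',\mathbf k)\mapsto\mathcal N(\mathbf v',p')-\mathbf k$ has a surjective derivative at $(\mathbf v,p,\mathbf 0)$, so it has a local continuous right inverse. $\square$

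**Proposition 3.2.** *There are pairs $(\mathbf v_n,p_n)\in\mathcal A$, with stresses $\mathbf t_n$, such that*

$$
(\mathbf v_n,p_n,\mathbf t_n)\to(\mathbf z,q,\mathbf s)\quad\text{in }Y\times L^2(\Omega)\times Y^* .
$$

*Each pair is driven by a smooth force, compactly supported in a finite union of open discs whose closures are pairwise disjoint and contained in $\Omega\setminus K$.*

*Proof.* By Vitali's covering theorem, almost all of $O=\Omega\setminus K$ is covered by countably many open discs with pairwise disjoint closures in $O$. Let $O_0$ be their union and $\mathcal D=C_c^\infty(O_0)^2$. This space is dense in $L^2(O)^2$, and each of its elements is supported in finitely many of the discs.

Put $\mathbf r=\mathcal N(\mathbf z,q)+\mathbf s\in Y^*$. If $\boldsymbol\varphi\in Y$ annihilates $\mathcal D$, it vanishes a.e. outside $K$, so $\langle\mathbf r,\boldsymbol\varphi\rangle=0$ by (2.2). By the Hahn-Banach theorem there are $\mathbf f_n\in\mathcal D$ with $\mathbf f_n\to\mathbf r$ in $Y^*$.

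By (2.2), Lemma 3.1 applies at $(\mathbf z,q)$. Taking $\mathbf g=\mathbf f_n-\mathbf r$, with $n$ large, we obtain pairs $(\mathbf v_n,p_n)\to(\mathbf z,q)$ driven by $\mathbf f_n+\mathbf k_n\in\mathcal D$, where $\mathbf k_n\to\mathbf 0$. Finally,

$$
\mathbf t_n=\mathbf f_n+\mathbf k_n-\mathcal N(\mathbf v_n,p_n)\to\mathbf s\quad\text{in }Y^* .\qquad\square
$$

## 4 The vorticity solver

Let $(r,\vartheta)$ be polar coordinates, $B_R=\{r<R\}$ and $\nabla^\perp=(-\partial_2,\partial_1)$, so that $\operatorname{curl}\nabla^\perp=\Delta$. Fix $0<\rho<1<R\le2$ and set

$$
A=\{\rho<r<R\},\qquad A_-=\{\rho<r<1\},\qquad A_+=\{1<r<R\}.
$$

For a positive integer $N$, consider the harmonic functions

$$
h=r^{-N}\cos N\vartheta,\qquad\Psi_N=r^{-N}\sin N\vartheta,\qquad\text{for which}\quad\nabla h=\nabla^\perp\Psi_N .
$$

We have $|\nabla h|\ge N$ in $A_-$ and $|h|\le1$ in $A_+$. As $N\to\infty$, both functions tend to zero with all their derivatives on compact subsets of $A_+$.

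The data of the solver are:

- a solenoidal field $\mathbf w\in L^\infty(A)^2$;
- a source $G\in L^2(A)$ vanishing in $A_-$;
- a function $\omega_0\in H^1(A_+)\cap C(\overline{A_+})$ whose trace $a(\vartheta)$ on $r=1$ is $C^1$.

Fix a smooth $2\pi$-periodic function $\beta$ with $\beta'=-1$ on $[\pi/2,3\pi/2]$. Define $a_N$ and $\Theta\in H^1(A)$ by

$$
a_N(\vartheta)=a\Big(\vartheta+\frac{\beta(N\vartheta)}N\Big),\qquad
\Theta=\begin{cases}a_N(\vartheta)&\text{in }A_-,\\[2pt] \omega_0+\dfrac{R-r}{R-1}\,(a_N-a)&\text{in }A_+ .\end{cases}
$$

Then $|a_N-a|\le C\|a\|_{C^1}/N$ and $|a_N'|\le C\|a\|_{C^1}$. The purpose of this choice is that

$$
\nabla\Theta=\mathbf 0\quad\text{in }A_-\cap\{h\le0\}.\tag{4.1}
$$

These are the sectors in which $\nabla h$ points away from the origin. Each outgoing jet is thus fed with a constant vorticity.

Since the drift is bounded and solenoidal, the Lax-Milgram theorem gives a unique solution of

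$$
-\Delta\omega+(\nabla h+\mathbf w)\cdot\nabla\omega=G\ \text{ in }A,\qquad\omega-\Theta\in H^1_0(A).\tag{4.2}
$$

**Lemma 4.1.** *(i) There is an absolute constant $C_1$ such that*

$$
\|\omega\|_{L^\infty(A)}\le\|\omega_0\|_{L^\infty(A_+)}+C_1\|G\|_{L^2}.
$$

*(ii) Let $N\to\infty$ along a sequence, with data that may depend on $N$. Assume that $\|\mathbf w\|_{L^\infty}$, $\|G\|_{L^2}$, $\|\omega_0\|_{H^1}$, $\|\omega_0\|_{L^\infty}$ and $\|a\|_{C^1}$ remain bounded. Then, along a subsequence, $\omega-\omega_0$ converges in $L^2(A_+)$ to an element of $H^1_0(A_+)$.*

Part (ii) says that in the limit $\omega$ takes the prescribed values on the interior circle $r=1$, although no condition is imposed there.

*Proof.* (i) We have $|\Theta|\le\|\omega_0\|_{L^\infty}$ on $\partial A$. For $j\ge\|\omega_0\|_{L^\infty}$ we may test (4.2) with $(\omega-j)_+$. The drift term integrates to zero, leaving

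$$
\int_A|\nabla(\omega-j)_+|^2=\int_AG\,(\omega-j)_+ .
$$

Stampacchia's truncation argument [18] gives the upper bound, with an absolute constant because $A\subset B_2$. The lower bound is obtained in the same way.

(ii) Write $\|g\|_h^2=\int_Ae^{-h}|g|^2$, and set $\zeta=\omega-\Theta$ and $\eta=e^{-h/2}\zeta$. Below, $C$ does not depend on $N$. We have

$$
e^{-h}|\nabla\zeta|^2=|\nabla\eta|^2+\tfrac14|\nabla h|^2\eta^2+\tfrac12\nabla h\cdot\nabla(\eta^2).
$$

Since $h$ is harmonic and $\eta\in H^1_0(A)$, the last term integrates to zero. Hence

$$
\|\nabla\zeta\|_h^2\ \ge\ \int_A|\nabla\eta|^2+\frac{N^2}4\int_{A_-}\eta^2 .\tag{4.3}
$$

In $A_+$ the function $h$ is bounded, and so is $\zeta$, by (i). Therefore (4.3) gives

$$
\|\zeta\|_h\le C+\frac2N\|\nabla\zeta\|_h .\tag{4.4}
$$

By (4.1), $h\ge-1$ wherever $\nabla\Theta$ or $G$ is nonzero. Thus $\|\nabla\Theta\|_h+\|G\|_h\le C$.

Now test (4.2) with $e^{-h}\zeta$. The terms containing $\nabla h$ cancel, and we obtain

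$$
\int_Ae^{-h}\nabla\omega\cdot\nabla\zeta=\int_Ae^{-h}(G-\mathbf w\cdot\nabla\omega)\,\zeta .
$$

It follows that

$$
\|\nabla\zeta\|_h^2\le C\|\nabla\zeta\|_h+C\big(1+\|\nabla\zeta\|_h\big)\|\zeta\|_h .
$$

For large $N$, (4.4) lets us absorb the quadratic term on the right. Hence $\|\nabla\zeta\|_h\le C$.

By (4.3), $\eta$ is bounded in $H^1_0(A)$ and tends to zero in $L^2(A_-)$. A subsequence converges in $L^2(A)$ to a function of $H^1_0(A)$ that vanishes in $A_-$. Its restriction to $A_+$ belongs to $H^1_0(A_+)$. In $A_+$ we have

$$
\omega-\omega_0=e^{h/2}\eta+(\Theta-\omega_0).
$$

Here $e^{h/2}\to1$ pointwise and boundedly, and $\Theta-\omega_0\to0$ uniformly. This proves (ii). $\square$

We also need a stream function that is small in $A_+$ whenever the vorticity is small there, regardless of its bounded values in $A_-$. For $\xi\in L^\infty(A)$, extended by zero, let

$$
\mathcal P\xi=\frac1{2\pi}\log|\cdot|*\xi .
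$$

For $r>1$ we have the expansion

$$
\mathcal P(\xi1_{A_-})=c_0\log r+\sum_{j\ne0}c_j\,r^{-|j|}e^{ij\vartheta}.
$$

Let $H_m\xi$ be the sum of the terms with $|j|\le m$, including the logarithm. It is harmonic for $r>0$. Set

$$
\psi_m[\xi]=\mathcal P\xi-H_m\xi .
$$

**Lemma 4.2.** *For $m\ge1$ we have $\Delta\psi_m[\xi]=\xi$ in $A$ and $\|\psi_m[\xi]\|_{C^{1,1/2}(\overline A)}\le C(m,\rho)\|\xi\|_{L^4(A)}$. Moreover, for an absolute constant $C_0$,*

$$
\|\psi_m[\xi]\|_{H^1(A_+)}\le C_0\Big(\|\xi\|_{L^2(A_+)}+\frac1m\|\xi\|_{L^\infty(A)}\Big).\tag{4.5}
$$

*Proof.* The operator $\mathcal P$ is bounded from $L^s(B_2)$ to $W^{2,s}(B_2)$ for $s=2,4$. This gives the first bound, since $H_m\xi$ depends on finitely many moments of $\xi$.

In $A_+$, the function $\psi_m[\xi]$ is the sum of $\mathcal P(\xi1_{A_+})$ and of the angular modes $|j|>m$ of $\mathcal P(\xi1_{A_-})$. By Parseval's identity, the $H^1(A_+)$ norm of the latter is at most

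$$
\frac1m\|\partial_\vartheta\mathcal P(\xi1_{A_-})\|_{H^1(A_+)}\le\frac Cm\|\xi\|_{L^2(A_-)} .
$$

This proves (4.5). $\square$

## 5 Shrinking the support of the force

We can now prove the central step. A force of any size, supported in a disc, can be replaced by a force in a smaller concentric disc, with an arbitrarily small effect outside.

**Theorem 5.1.** *Let $O\subset\Omega$ be open, possibly empty, and let $B^-\Subset B\Subset B^+\Subset\Omega\setminus\overline O$ be concentric open discs. Let $(\mathbf v,p)\in\mathcal A$ be driven by $\mathbf f\in C_c^\infty(B\cup O)^2$. For every $\varepsilon>0$ there is $(\tilde{\mathbf v},\tilde p)\in\mathcal A$, driven by a force in $C_c^\infty(B^-\cup O)^2$, such that*

$$
\|\tilde{\mathbf v}-\mathbf v\|_{H^1(\Omega\setminus B^+)}+\|\tilde p-p\|_{L^2(\Omega\setminus B^+)}<\varepsilon .
$$

*Proof.* After a translation and a rescaling of lengths, velocity and pressure, we may assume that $\nu=1$ and $B=B_1$. Write $B^-=B_{3\rho}$ and $B^+=B_{R_0}$. Decreasing $B^+$ if necessary, we take $R_0\le2$. For a solenoidal field $\mathbf y$ put

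$$
Q(\mathbf y)=\operatorname{curl}\big(-\Delta\mathbf y+(\mathbf y\cdot\nabla)\mathbf y\big)=-\Delta\operatorname{curl}\mathbf y+\mathbf y\cdot\nabla\operatorname{curl}\mathbf y .
$$

We shall add to $\mathbf v$ the potential flow of Section 4 and a correction, and cut them off just outside $B$. The error made by the cut-off is cancelled by an auxiliary source $G$, found through a fixed point argument. The proof has five steps.

*Step 1. A family of flows in $\Omega$.* Fix $\phi\in C_c^\infty(B)$ with integral one. For $G\in L^2(B^+)$, Bogovskii's operator gives $\mathbf g[G]\in H^1_0(B^+)^2$, linear and bounded in $G$, with

$$
\operatorname{curl}\mathbf g[G]=G-\phi\int G .
$$

Apply Lemma 3.1 with the open set $B\cup O$. For $\|G\|_{L^2}\le\sigma_0$, with $\sigma_0$ small, we obtain $(\mathbf v_G,p_G)\in\mathcal A$ driven by $\mathbf f+\mathbf g[G]+\mathbf k_G$. Here $\mathbf k_G$ lies in a finite-dimensional subspace of $C_c^\infty(B\cup O)^2$. The triple $(\mathbf v_G,p_G,\mathbf k_G)$ is bounded and continuous in $G$.

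The force is bounded in $H^1$, so $\mathbf v_G$ is bounded in $H^3(B^+)$ by interior regularity. By interpolation, $G\mapsto\mathbf v_G$ is continuous into $H^2(B^+)\cap C^1(\overline{B^+})$. Let $\omega_G=\operatorname{curl}\mathbf v_G$, and fix $M_0$ such that $|\omega_G|\le M_0$ in $B^+$ for all these $G$. Extending $G$ by zero, we have

$$
Q(\mathbf v_G)=G\quad\text{for }r>1\text{, in a neighbourhood of }\overline{B^+}.\tag{5.1}
$$

*Step 2. The fixed point map.* Choose $R\in(1,R_0)$ so close to $1$ that

$$
8(R-1)M_0C_0\le1 .\tag{5.2}
$$

Choose $1<R_1<R_2<R$ and put $S=\{R_1<r<R_2\}$. Let $\chi\in C_c^\infty(B_{R_2})$ be equal to one near $\overline{B_{R_1}}$.

From now on $G$ vanishes outside $S$. Then $\mathbf v_G$ is smooth in $B_{R_1}$, with bounds on compact subsets that are uniform in $G$. In particular, the trace of $\omega_G$ on $r=1$ is bounded in $C^2$, and depends continuously on $G$ in $C^1$.

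Let $M=2M_0+1$. Fix $0<\sigma\le\min\{\sigma_0,1/C_1\}$ so small that

$$
\|\mathbf v_G-\mathbf v\|_Y+\|p_G-p\|_{L^2(\Omega)}<\varepsilon\quad\text{whenever }\|G\|_{L^2}\le\sigma .\tag{5.3}
$$

The remaining parameters are chosen in the following order: $\delta\in(0,1]$, which is specified in Step 4; then an integer $m\ge M/\delta$; finally $N$. Consider the nonempty closed convex set

$$
\mathcal K=\big\{(G,\xi)\in L^2(S)\times L^2(A):\ \|G\|_{L^2}\le\sigma,\ \ |\xi|\le M\text{ a.e.},\ \ \|\xi\|_{L^2(A_+)}\le\delta\big\}.
$$

By (4.5), on $\mathcal K$ we have

$$
\|\psi_m[\xi]\|_{H^1(A_+)}\le2C_0\delta .\tag{5.4}
$$

Given $(G,\xi)\in\mathcal K$, let $\omega$ solve (4.2) with $\omega_0=\omega_G$ and $\mathbf w=\mathbf v_G+\nabla^\perp\psi_m[\xi]$. Set

$$
\xi'=\omega-\omega_G,\qquad\Psi=\Psi_N+\psi_m[\xi'] .
$$

Subtracting (5.1) from (4.2), we find that in $A_+$

$$
-\Delta\xi'+\operatorname{div}\big((\nabla h+\mathbf w)\xi'\big)=-\operatorname{div}\big((\nabla h+\nabla^\perp\psi_m[\xi])\,\omega_G\big).\tag{5.5}
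$$

Next define

$$
\begin{aligned}
D_G(\psi)&=Q(\mathbf v_G+\nabla^\perp\psi)-Q(\mathbf v_G)\\
&=-\Delta^2\psi+\mathbf v_G\cdot\nabla\Delta\psi+\nabla^\perp\psi\cdot\nabla\omega_G+\nabla^\perp\psi\cdot\nabla\Delta\psi ,
\end{aligned}
$$

and set

$$
G'=\chi D_G(\Psi)-D_G(\chi\Psi)\quad\text{in }A_+ .\tag{5.6}
$$

This function vanishes wherever $\chi$ is locally equal to $0$ or to $1$, hence outside $S$. The fourth derivatives of $\Psi$ cancel in (5.6). Since $H^3(S)\subset W^{1,\infty}(S)$, we get

$$
\|G'\|_{L^2}\le C\big(\|\Psi\|_{H^3(S)}+\|\Psi\|_{H^3(S)}^2\big),\tag{5.7}
$$

with $C$ independent of $\delta,m,N$. We define $T(G,\xi)=(G',\xi')$.

*Step 3. The bounds on $\xi'$.* Lemma 4.1(i) gives $|\xi'|\le2M_0+C_1\sigma\le M$. We claim that, for fixed $\delta$ and $m$,

$$
\limsup_{N\to\infty}\ \sup_{\mathcal K}\ \|\xi'\|_{L^2(A_+)}\le\frac\delta2 .\tag{5.8}
$$

Take any sequence $N\to\infty$ and any corresponding elements of $\mathcal K$. The hypotheses of Lemma 4.1(ii) hold. Along a subsequence, therefore, $\xi'$ converges in $L^2(A_+)$ to some $\xi_*\in H^1_0(A_+)$.

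By the Arzelà-Ascoli theorem we may also assume that $\mathbf w$, $\nabla^\perp\psi_m[\xi]$ and $\omega_G$ converge uniformly. Call their limits $\mathbf w_*$, $\mathbf y_*$ and $\omega_*$. Since $\nabla h\to\mathbf 0$ locally uniformly in $A_+$, equation (5.5) yields

$$
-\Delta\xi_*+\operatorname{div}(\mathbf w_*\xi_*)=-\operatorname{div}(\mathbf y_*\omega_*)\quad\text{in }A_+ .
$$

The field $\mathbf w_*$ is bounded and solenoidal. Testing with $\xi_*$ and using (5.4), we obtain $\|\nabla\xi_*\|_{L^2(A_+)}\le2M_0C_0\delta$. Poincaré's inequality in the radial direction and (5.2) give

$$
\|\xi_*\|_{L^2(A_+)}\le2(R-1)\|\nabla\xi_*\|_{L^2(A_+)}\le\frac\delta2 .
$$

This proves (5.8). Hence, for large $N$, we have $\|\xi'\|_{L^2(A_+)}\le\delta$ on all of $\mathcal K$, and (5.4) holds for $\xi'$ too.

*Step 4. The bound on $G'$, and the fixed point.* Fix annuli $S\Subset S'\Subset S''\Subset A_+$. We have $|\Delta\psi_m[\xi]|\le M$ and (5.4). Interior estimates therefore bound $\mathbf w$ in $L^\infty(S'')$ independently of $\delta,m,N$.

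For large $N$ we have $|\nabla h|\le\delta$ in $S''$ and $\|\Psi_N\|_{H^3(S)}\le\delta$. Caccioppoli's inequality for (5.5), together with (5.4) and Step 3, gives

$$
\|\xi'\|_{H^1(S')}\le C\delta .
$$

Since $\Delta\psi_m[\xi']=\xi'$, it follows that $\|\Psi\|_{H^3(S)}\le C\delta$. By (5.7),

$$
\|G'\|_{L^2}\le C_2\delta ,
$$

where $C_2$ does not depend on $\delta,m,N$. We take $\delta=\min\{1,\sigma/C_2\}$, then fix $m$, and then fix $N$ large. With these choices $T(\mathcal K)\subset\mathcal K$.

With $N$ fixed, $\xi'$ is bounded in $H^1(A)$. By (5.5) it is also bounded in $H^2(S')$. Hence $\Psi$ is bounded in $H^4(S)$ and $G'$ in $H^1(S)$, so $T(\mathcal K)$ is relatively compact.

To check continuity, let $(G_n,\xi_n)\to(G,\xi)$ in $\mathcal K$. Then $\xi_n\to\xi$ in $L^4(A)$, so the drifts in (4.2) converge uniformly. The functions $\Theta$ converge in $H^1(A)$. Hence $\xi_n'\to\xi'$ in $H^1(A)$, the functions $\Psi$ converge in $H^3(S)$, and $G_n'\to G'$ in $L^2(S)$.

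By Schauder's theorem, $T$ has a fixed point $(G,\xi)$.

*Step 5. The new flow and its pressure.* At the fixed point, the field

$$
\mathbf W=\mathbf v_G+\nabla^\perp\Psi=\nabla h+\mathbf w
$$

has vorticity $\omega_G+\xi=\omega$. Thus (4.2) reads $Q(\mathbf W)=G$ in $A$. By elliptic regularity $\Psi\in H^4_{loc}(A)$, and $\Psi$ is smooth for $\rho<r<R_1$.

Comparing with (5.1), we see that $D_G(\Psi)=0$ in $A_+$. Then (5.6) and $G'=G$ give

$$
Q\big(\mathbf v_G+\nabla^\perp(\chi\Psi)\big)=G+D_G(\chi\Psi)=0\quad\text{in }A_+ .\tag{5.9}
$$

Let $\chi_0$ be a smooth function that vanishes near $\overline{B_\rho}$ and equals one outside $B_{2\rho}$. Define

$$
\tilde{\mathbf v}=\mathbf v_G+\nabla^\perp(\chi_0\chi\Psi)\in\mathbf z+V .
$$

This field is smooth in $B$. We claim that $Q(\tilde{\mathbf v})=0$ for $r>2\rho$, in a neighbourhood of $\overline{B^+}$. For $2\rho<r<R_1$ this holds because $\tilde{\mathbf v}=\mathbf W$ and $G=0$. In $A_+$ it is (5.9). For $r>R_2$ it follows from (5.1).

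In the same neighbourhood put

$$
\mathbf F=-\Delta\tilde{\mathbf v}+(\tilde{\mathbf v}\cdot\nabla)\tilde{\mathbf v}+\nabla p_G .
$$

This $L^2$ field vanishes outside $\overline{B^+}$, and we extend it by zero to the plane. Its curl is smooth and supported in $\overline{B_{2\rho}}$. It has integral zero, because $\mathbf F$ has compact support. Choose $\mathbf f_0\in C_c^\infty(B^-)^2$ with the same curl. Then

$$
\mathbf F-\mathbf f_0=\nabla P
$$

for some $P\in H^1(\mathbb R^2)$ vanishing outside $B^+$.

Set $\tilde p=p_G-P$. The pair $(\tilde{\mathbf v},\tilde p)$ is driven by $\mathbf f_0+(\mathbf f+\mathbf k_G)1_O\in C_c^\infty(B^-\cup O)^2$. It coincides with $(\mathbf v_G,p_G)$ outside $B^+$, so (5.3) concludes the proof. $\square$

**Remark 5.2.** If $O\Subset\Omega$, the boundary trace and the stress can also be made to change arbitrarily little, in $H^{1/2}(\partial\Omega)$ and $Y^*$ respectively. To see this, fix a smooth function equal to one near $\partial\Omega$ and to zero near $\overline{B^+}\cup\overline O$. Multiply the velocities, or the test functions defining the stress, by this function. Both quantities are then controlled by the restriction of the pair to $\Omega\setminus B^+$.

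## 6 Proof of the controllability theorem

We first move all the force into one prescribed disc.

**Proposition 6.1.** *Under the hypotheses of Theorem 2.1, let $B_*\Subset\Omega\setminus K$ be any open disc. For every $\varepsilon>0$ there is $(\mathbf v,p)\in\mathcal A$, driven by a force in $C_c^\infty(B_*)^2$ and with stress $\mathbf t$, such that*

$$
\|\mathbf v-\mathbf z\|_{H^1(K)}+\|p-q\|_{L^2(K)}+\|\mathbf v-\mathbf z\|_{H^{1/2}(\partial\Omega)}+\|\mathbf t-\mathbf s\|_{Y^*}<\varepsilon .\tag{6.1}
$$

*Proof.* Proposition 3.2 gives a pair satisfying (6.1), driven by a force in finitely many discs with disjoint closures in $\Omega\setminus K$. Let $x_1,\dots,x_n$ be their centres. Choose $y_1,\dots,y_n\in B_*$ so that all $2n$ points are distinct.

A connected open subset of the plane remains connected when finitely many points are removed. Hence there is a path $\gamma_i\subset\Omega\setminus K$ from $x_i$ to $y_i$ that avoids $x_j$ and $y_j$ for all $j\ne i$. Take $d>0$ smaller than the radii of all the discs, and such that, for every $i$,

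$$
B(y_i,d)\subset B_*,\qquad\operatorname{dist}\big(\gamma_i,\ \partial\Omega\cup K\cup\{x_j,y_j:j\ne i\}\big)>5d .
$$

Applying Theorem 5.1 $n$ times, we shrink all the discs to radius $d$. We then move them one at a time. Suppose that the $i$-th disc is $B(x,d)$ with $x\in\gamma_i$, and let $x'\in\gamma_i$ satisfy $|x-x'|<d$. Apply Theorem 5.1 with

$$
B^-=B(x',d),\qquad B=B(x',2d)\supset B(x,d),\qquad B^+=B(x',3d),
$$

and with $O$ equal to the union of the other discs. This replaces $B(x,d)$ by $B(x',d)$.

After finitely many steps all the discs lie in $B_*$. At every step $B^+$ is disjoint from $K$. By Theorem 5.1 and Remark 5.2, the strict inequality (6.1) can be preserved throughout. $\square$

*Proof of Theorem 2.1.* We enlarge the domain across $\Gamma_c$ and place the force in the added part.

*Step 1.* Pick $x_0\in\Gamma_c\setminus\overline K$. Let $I$ be a small open rectangle about $x_0$ in which $\Omega$ is the region below a smooth graph. We take $\overline I$ disjoint from $\overline K$ and from $\partial\Omega\setminus\Gamma_c$.

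In $I\cap\Omega$ write $\mathbf z=\nabla^\perp\psi$. The trace of $\psi$ on $I\cap\Gamma_c$ is smooth, since its tangential derivative is $\pm\mathbf z\cdot\mathbf n$. Let $\chi\in C_c^\infty(I)$ be equal to one near $x_0$, and replace $\mathbf z$, $\mathbf s$, $U$ by

$$
\mathbf z-\nabla^\perp(\chi\psi),\qquad(1-\chi)\mathbf s,\qquad U\setminus\overline I .
$$

This changes neither the hypotheses nor the conclusions. So we may assume that $\mathbf z$ and $\mathbf s$ vanish in a neighbourhood of $x_0$.

*Step 2.* Within that neighbourhood, raise the graph by a small, smooth, compactly supported function that is nonnegative and is positive exactly on an interval. We obtain a Lipschitz domain $\tilde\Omega\supset\Omega$, with smooth boundary near the added part. That part is attached to $\Omega$ along an arc $\gamma\Subset\Gamma_c$.

Keep $\Gamma_{out}$ unchanged, and regard the rest of $\partial\tilde\Omega$ as Dirichlet boundary. Extend $\mathbf z,q,\mathbf s$ by zero. The set $K$ is relatively closed in $\tilde\Omega$, its complement is connected, and (2.2) still holds. Apply Proposition 6.1 in $\tilde\Omega$, with $B_*\Subset\tilde\Omega\setminus\overline\Omega$.

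*Step 3.* The restriction of the resulting pair to $\Omega$ is unforced, so it defines a flow $(\mathbf v,p,\mathbf t)$. Near $\overline\gamma$ the velocity is smooth up to $\partial\tilde\Omega$, since the force and the Dirichlet datum vanish there. Moreover $\mathbf v=\mathbf z$ on $\Gamma_D\setminus\gamma$. Hence $\mathbf v|_{\Gamma_c}\in C_c^\infty(\Gamma_c)^2$.

Every $\boldsymbol\varphi\in Y_c$ extends by zero to $\tilde\Omega$ with the same norm, and the stresses in $\Omega$ and in $\tilde\Omega$ take the same value on it. If $\boldsymbol\varphi\in X$, the extension vanishes on the Dirichlet boundary of $\tilde\Omega$. Thus $\mathbf t=\mathbf s$ on $\Gamma_{out}$, which completes (i). Assertion (ii) is part of the definition of $\mathcal A$, and (iii) follows from (6.1). $\square$

## 7 Existence of an optimal control

Assume now that $\Gamma_{out}\ne\emptyset$. We consider the tracking functional of [14],

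$$
J(\mathbf v,\mathbf u)=\frac12\int_\Omega|\mathbf v-\mathbf z_d|^2+\frac\tau2\int_{\Gamma_c}|\nabla\mathbf u|^2,\qquad\mathbf u\in H^1_0(\Gamma_c)^2 .
$$

We put no bound on the inflow or on the control. Instead, we limit the backflow through the outlet:

$$
\|(\mathbf v\cdot\mathbf n)_-\|_{L^2(\Gamma_{out})}\le\mu .\tag{7.1}
$$

A constraint on the backflow is also used in [10], where it leads to a variational inequality. Here the state satisfies (2.1) exactly, and the control is responsible for meeting the constraint.

**Theorem 7.1.** *For all $\nu,\tau,\mu>0$, $\mathbf v_{in}\in H^{1/2}_{00}(\Gamma_{in})^2$ and $\mathbf z_d\in L^2(\Omega)^2$, the set of controls and weak solutions of (2.1) that satisfy (7.1) is nonempty, and $J$ attains its minimum on it.*

*Proof.* Corollary 2.2, with $\mathbf v_{out}=\mathbf 0$, $\mathbf s=\mathbf 0$ and $\varepsilon$ small, provides a feasible point.

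Let $(\mathbf u_n,\mathbf v_n,p_n)$ be a minimizing sequence. Then $\mathbf u_n$ is bounded in $H^1_0(\Gamma_c)^2$ and $\mathbf v_n$ is bounded in $L^2(\Omega)^2$. Balancing the flux with a multiple of a fixed profile on $\Gamma_{out}$, we find solenoidal liftings $\mathbf g_n$ of the Dirichlet data that are bounded in $Y$.

Test the state equation with $\mathbf w_n=\mathbf v_n-\mathbf g_n\in X$:

$$
\nu\int_\Omega\nabla\mathbf v_n:\nabla\mathbf w_n+\int_\Omega(\mathbf v_n\cdot\nabla)\mathbf g_n\cdot\mathbf w_n+\frac12\int_{\Gamma_{out}}(\mathbf v_n\cdot\mathbf n)|\mathbf w_n|^2=0 .
$$

By (7.1) and the Hölder and Young inequalities,

$$
\|\nabla\mathbf w_n\|_{L^2(\Omega)}^2\le C\big(1+\|\mathbf w_n\|_{L^4(\Omega)}^2+\|\mathbf w_n\|_{L^4(\Gamma_{out})}^2\big).
$$

The embedding into $L^4(\Omega)$ and the trace into $L^4(\partial\Omega)$ are compact. Hence, for any $\kappa>0$, the last two terms are at most $\kappa\|\nabla\mathbf w_n\|_{L^2}^2+C_\kappa\|\mathbf w_n\|_{L^2}^2$. It follows that $\mathbf v_n$ is bounded in $Y$. Since $\operatorname{div}X=L^2(\Omega)$, the pressures are bounded in $L^2(\Omega)$.

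The same compactness allows us to pass to the limit, along a weakly convergent subsequence, in the state equation and in (7.1). The limit is a minimizer because $J$ is weakly lower semicontinuous. $\square$

## Conclusions

For planar steady flows, a Dirichlet control on an arbitrarily short smooth arc can always make the mixed Dirichlet-Neumann problem solvable. It can also approximate any outflow profile and wall stress, and any local solution satisfying the hypotheses of Theorem 2.1. None of this requires a restriction on the Reynolds number.

These results concern a suitably chosen control, and do not decide whether (2.1) is solvable for a fixed large one. The construction involves potential flows that are exponentially large in $N$. It gives no useful bound on the cost, and no information on uniqueness or stability. In three dimensions such flows stretch the vorticity, so that the proof of Lemma 4.1(i) no longer applies, and that case is not settled here.
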